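# Sparsifying Filtrations: a few exercise times carry the information needed for optimal stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of an optimal stopping problem depends on the filtration, which is usually represented by infinite-dimensional, nested conditional laws. We show that only a small part of it is needed. Let $X$ be a discrete-time process adapted to an arbitrary filtration, and suppose that the directed information $\mathcal I$ from the filtration to $X$ is finite. Take any finite family of $[0,1]$-valued rewards depending on the past of $X$. We prove that one can sample $m$ rewards from the family so that an agent who sees only $X$ and their $m$ optimal exercise times loses at most $\sqrt{8\mathcal I/m}$ in expectation on every reward of the family. The bound does not depend on the horizon, the state space or the size of the family, and its order is optimal. Loss $\varepsilon$ can also be achieved with $O((1+\mathcal I)^2\varepsilon^{-3})$ bits of side information, for any horizon. As a consequence of the first bound, every $[0,1]^d$-valued process with $T$ periods has a deterministic causal encoding with $dT\varepsilon^{-2}$ bits, up to logarithms, that loses at most $\varepsilon$ on all 1-Lipschitz rewards. The main tool is an entropy inequality for Snell envelopes that holds uniformly over all filtrations. Finally, we show that general control problems can require exponentially many bits, and that reward-independent feature vectors of a model need superpolynomial size to recover its stopping values.

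## 1 Introduction

Two processes with almost the same law can give very different prices to an American option, because their filtrations can differ. Aldous [2] accounted for this through the prediction process, the path of conditional laws of the process. Tao, Ni and Liu [20] made this object usable in learning. They reduce it to a matrix-valued path by a unitary development, and train a generator against finitely many features of that path. Their generator also passes the past through a low-dimensional embedding, and they ask how such architectural choices affect the filtration. Their guarantees are qualitative and use infinitely many features. This leaves a basic question:

*How large must a summary of a filtration be if it is fixed before the stopping problem is known and may lose at most $\varepsilon$ in value?*

There are reasons to expect an enormous answer. A decision at time $t$ depends on a forecast of the forecasts at time $t+1$, and so on up to the horizon. Accordingly, the canonical state of a filtered process takes values in a $T$-fold iterated space of probability measures. For general filtrations, even the law of the prediction process does not determine stopping values [4]. Moreover, a binary process already has doubly exponentially many essentially different rewards.

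We show that the answer is small. It is governed by the directed information $\mathcal I$, which measures how much the filtration improves one-step prediction of the process $X$ on which the rewards are written. All rewards take values in $[0,1]$.

1. **Sparsification (Theorem 3.2).** For any finite family of rewards, the exercise times of $\lceil 8\mathcal I/\varepsilon^2\rceil$ suitably sampled members, together with $X$, are $\varepsilon$-sufficient in expectation for every member. These times can be rounded so that the number of bits is also independent of the horizon.
2. **A deterministic embedding (Theorem 4.1).** If $X$ has $N$ possible paths, a single subfiltration with $O(\varepsilon^{-2}\log(N(T+1)/\varepsilon)\log(T+1))$ bits is $\varepsilon$-sufficient for all rewards. A corresponding statement holds for Lipschitz rewards on a cube, with no regularity assumption on the law.
3. **Lower bounds (Section 5).** The order $\mathcal I/\varepsilon^2$ cannot be improved. For general control, $2^{\Omega(T)}$ bits can be necessary although $\mathcal I=O(\log T)$. A reward-independent feature vector from which the stopping values of an unknown model can be read off cannot have size polynomial in $T$ and $1/\varepsilon$.

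The proof does not approximate any conditional law. We regard each filtered process as the function that sends a reward to its value, and bound the Rademacher complexity of all these functions at once (Theorem 3.1). The filtration generated by $m$ exercise times gives the correct value to the $m$ sampled rewards. By uniform convergence, it gives nearly the correct value to a fresh one. A minimax argument then finds a sampling law that works for every reward.

**Related work.** Higher rank signatures [5], kernel embeddings [18] and developments [20] characterise adapted topologies. For natural filtrations, extended weak convergence is equivalent to convergence of all bounded continuous stopping problems [3]. Finite models are dense in adapted Wasserstein distance [4], but direct discretisation of the iterated state space costs one exponential per period. Chen and Goldberg [6] solve a given stopping problem with nesting depth $O(1/\varepsilon)$ and $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$ simulations. Their result is algorithmic, whereas ours concerns the information needed for many problems at once. We know of no earlier bound on such a summary for general filtrations that is polynomial in both $T$ and $1/\varepsilon$.

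With one decision date, our question is close to the weak regularity lemma of Frieze and Kannan [8]. Passing from learning bounds to short messages is familiar from one-way communication complexity [10], and Proposition 4.2 is in the spirit of Aaronson's theorem on learning quantum states [1]. The proof of Theorem 3.1 adapts a technique of Golowich, Rakhlin and Shamir [9], who remove the layers of a neural network inside an exponential moment using the Ledoux–Talagrand contraction principle [11]. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

### 2.1 Filtered processes and their summaries

Fix $T\ge1$ and a Polish space $E$. A *filtered process* $\mathbb X=(\Omega,\mathcal F,\mathbb F,X,\mathbb P)$ consists of an $E$-valued process $(X_t)_{t=0}^T$ adapted to a filtration $\mathbb F=(\mathcal F_t)$. We take $\mathcal F_{-1}$ to be trivial and write $\mathbb F^X$ for the natural filtration. We allow $\mathbb F\ne\mathbb F^X$. This matters even for naturally filtered data, since $X$ may be a rounded copy of the data or only the coordinates that enter the rewards.

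A *reward* $g$ is a sequence of Borel maps $g_t:E^{t+1}\to[0,1]$. Rewards carry the supremum norm. For a subfiltration $\mathbb G\subset\mathbb F$, put
$$
v_g(\mathbb G)=\sup\{\mathbb E\,g_\tau(X_{0:\tau}):\ \tau\le T\text{ is a }\mathbb G\text{-stopping time}\},
$$
and write $v_g(\mathbb X)=v_g(\mathbb F)$. The supremum is attained by backward induction, and $g\mapsto v_g$ is 1-Lipschitz. When $E=[0,1]^d$, we call $g$ a *Lipschitz reward* if each $g_t$ is 1-Lipschitz for the maximum norm on paths.

**Definition 2.1.** A *$b$-bit summary* is a filtration $\mathbb F^X\subset\mathbb G\subset\mathbb F$ such that $\mathcal G_T\subset\sigma(X,J)$ for some random variable $J$ with at most $2^b$ values. A *random* $b$-bit summary is a family $\mathbb G^R$ of these, indexed by a finitely valued seed $R$ drawn in advance and independently of $\mathbb X$. It is *$\varepsilon$-sufficient* for a family $\mathscr R$ of rewards if
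$$
\mathbb E_R\,v_g(\mathbb G^R)\ge v_g(\mathbb F)-\varepsilon\qquad\text{for every }g\in\mathscr R .
$$

The filtration *generated by $X$ and stopping times* $\tau_1,\dots,\tau_m$ is
$$
\mathcal G_t=\sigma\big(X_{0:t},\ \{\tau_i=s\}:i\le m,\ s\le t\big).
$$
It is an $m\log_2(T+1)$-bit summary.

We also consider *decision problems with at most $A$ plans*. Such a problem consists of a set $\mathcal A$ of at most $A$ sequences $(a_0,\dots,a_T)$ and a Borel utility $u:\mathcal A\times E^{T+1}\to[0,1]$. Its value $v_u(\mathbb G)$ is the maximum of $\mathbb E\,u(a,X)$ over $\mathbb G$-adapted $a$ with values in $\mathcal A$. Bounded utility maximisation with finitely many positions is an example. Sufficiency is defined in the same way.

### 2.2 Causal relative entropy and directed information

Let $Q$ be a law on $E^{T+1}$ with fixed transition kernels $q_t(x_{0:t-1},dx_t)$. Define
$$
K_t=\mathrm{KL}\big(\mathbb P(X_t\in\cdot\mid\mathcal F_{t-1})\,\big\|\,q_t(X_{0:t-1},\cdot)\big),\qquad
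\mathcal H(\mathbb X|Q)=\sum_{t=0}^T\mathbb EK_t .
$$
Taking for $Q$ the law $P_X$ of $X$ gives the *directed information* [14]
$$
\mathcal I=\mathcal H(\mathbb X|P_X)=\sum_{t=0}^T I(\mathcal F_{t-1};X_t\mid X_{0:t-1}).
$$
We use three standard facts. The chain rule gives $\mathcal I\le\mathcal H(\mathbb X|Q)$ for every $Q$. If $X$ has at most $N$ paths, then $\mathcal I\le\log N$. By Jensen's inequality, $\mathcal I$ does not increase when $\mathbb F$ is replaced by a filtration between $\mathbb F^X$ and $\mathbb F$.

For bounded Borel $f$, the Donsker–Varadhan inequality reads
$$
\mathbb E[f(X_{0:t})\mid\mathcal F_{t-1}]\le\log\int e^{f(X_{0:t-1},x)}\,q_t(X_{0:t-1},dx)+K_t. \tag{1}
$$
Logarithms are natural unless indicated, and $C$ denotes an absolute constant. All proofs are in Appendix A.

## 3 Sparsification of Filtrations

### 3.1 An entropy inequality for Snell envelopes

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

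**Theorem 3.1.** For any $Q$, any rewards $g^1,\dots,g^m$ and any $\lambda>0$,
$$
\mathbb E_\sigma\exp\Big(\sup_{\mathbb Y}\Big\{\lambda\sum_{i=1}^m\sigma_i\big(1-v_{g^i}(\mathbb Y)\big)-\mathcal H(\mathbb Y|Q)\Big\}\Big)\le(\cosh\lambda)^m, \tag{2}
$$
where the supremum runs over all filtered processes. Consequently, for $B\ge0$,
$$
\mathbb E_\sigma\sup_{\mathcal H(\mathbb Y|Q)\le B}\ \frac1m\sum_{i=1}^m\sigma_i\big(1-v_{g^i}(\mathbb Y)\big)\le\sqrt{\frac{2B}{m}} . \tag{3}
$$
For decision problems with at most $A$ plans, the same statements hold with right-hand sides $(\cosh\lambda)^{mA}$ and $\sqrt{2AB/m}$.

For European claims, whose values are plain expectations, (2) follows at once from the Donsker–Varadhan inequality. The theorem says that the same bound survives early exercise and arbitrary filtrations, for any number of dates.

### 3.2 Summaries generated by exercise times

The following is our main result.

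**Theorem 3.2 (Sparsification).** Let $\mathbb X$ be a filtered process with $\mathcal I<\infty$.

(i) Let $\mathscr R$ be a finite family of rewards, with optimal $\mathbb F$-stopping times $(\tau_g)_{g\in\mathscr R}$, and let $m\ge1$. There is a probability $\nu$ on $\mathscr R$ with the following property. If $R=(g^1,\dots,g^m)\sim\nu^{\otimes m}$ and $\mathbb G^R$ is generated by $X$ and $\tau_{g^1},\dots,\tau_{g^m}$, then
$$
\mathbb E_R\,v_g(\mathbb G^R)\ge v_g(\mathbb F)-\sqrt{\frac{8\mathcal I}{m}}\qquad\text{for every }g\in\mathscr R .
$$

(ii) For every totally bounded family of rewards and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-sufficient random $b$-bit summary with
$$
b\le C\Big(1+\frac{\mathcal I}{\varepsilon^2}\Big)\min\Big\{\log(T+1),\ \frac{1+\mathcal I}{\varepsilon}\Big\}.
$$

The bounds do not depend on the family. Part (ii) covers all rewards when $E$ is finite, and any equicontinuous family when $E$ is compact. Since $b\le C(1+\mathcal I)^2\varepsilon^{-3}$ for every horizon, the result passes to continuous time. There we read Definition 2.1 with time set $[0,1]$.

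**Corollary 3.3.** Let $X_t=W_t+\int_0^t\alpha_s\,ds$ on $[0,1]$, where $W$ is a $d$-dimensional $\mathbb F$-Brownian motion and $\alpha$ is progressive. Suppose $B=\frac12\mathbb E\int_0^1|\alpha_s|^2ds<\infty$, and let $\varepsilon\in(0,1)$. Every finite family of non-anticipative Borel rewards $g_t(X)\in[0,1]$ that are right-continuous in $t$ has an $\varepsilon$-sufficient random summary with at most $C(1+B)^2\varepsilon^{-3}$ bits.

### 3.3 General decision problems

**Theorem 3.4.** Suppose $\mathcal I<\infty$ and $m\ge1$. Every finite family of decision problems with at most $A$ plans has a $\sqrt{8A\mathcal I/m}$-sufficient random summary with $m\log_2A$ bits.

Typically $A$ is at least exponential in $T$. Theorem 5.2 shows that an exponential cost is unavoidable.

## 4 Consequences for Learning

### 4.1 A deterministic embedding of the past

When there are finitely many paths, the seed can be removed.

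**Theorem 4.1.** Let $\mathbb X$ be a filtered process and $\varepsilon\in(0,1)$.

(i) If $X$ has at most $N$ paths, there is a filtration $\mathbb F^X\subset\mathbb G\subset\mathbb F$ such that $v_g(\mathbb G)\ge v_g(\mathbb F)-\varepsilon$ for all rewards and $\mathcal G_T$ has at most $2^b$ atoms, where
$$
b\le C\varepsilon^{-2}\log\frac{N(T+1)}{\varepsilon}\,\log(T+1).
$$

(ii) If $E=[0,1]^d$, there is a filtration $\mathbb G\subset\mathbb F$ such that $v_g(\mathbb G)\ge v_g(\mathbb F)-\varepsilon$ for all Lipschitz rewards and $\mathcal G_T$ has at most $2^b$ atoms, where
$$
b\le C\,dT\,\varepsilon^{-2}\log(2/\varepsilon)\log(T+1).
$$

Thus one causal encoder, with at most $2^b$ possible output sequences, retains enough to exercise every Lipschitz American option almost optimally. This is within a factor $O(\varepsilon^{-2}\log(T+1))$ of the cost of recording the path on an $\varepsilon$-grid. The rounded path alone does not suffice, as the example in [20, Appendix A.1] shows.

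### 4.2 A finite discriminator

Let $\nu$ be a Borel probability on a separable set of rewards, and draw $g^1,\dots,g^m$ independently from $\nu$. For a fixed target $\mathbb X$, put
$$
D(\mathbb X,\mathbb Y)=\int|v_g(\mathbb X)-v_g(\mathbb Y)|\,\nu(dg),\qquad
D_m(\mathbb X,\mathbb Y)=\frac1m\sum_{i=1}^m|v_{g^i}(\mathbb X)-v_{g^i}(\mathbb Y)| .
$$

**Proposition 4.2.** (i) Fix $Q$ and $B$, and let $\Delta=\sup_{\mathcal H(\mathbb Y|Q)\le B}(D-D_m)(\mathbb X,\mathbb Y)$. Then $\mathbb E\Delta\le\sqrt{8B/m}$. With probability at least $1-\delta$,
$$
\Delta\le\sqrt{8B/m}+\sqrt{\log(1/\delta)/(2m)} .
$$

(ii) Let $E=[0,1]^d$ and let $\nu$ be carried by the Lipschitz rewards. For each integer $n\ge1$, the supremum over all filtered processes $\mathbb Y$ satisfies these bounds with $B=d(T+1)\log n$ and an additional term $1/n$. If $\nu$ has full support in the Lipschitz rewards, then $D$ metrises extended weak convergence of naturally filtered processes.

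In this setting, the gap between training and test error is bounded independently of the size of the generator.

## 5 Lower Bounds

### 5.1 Optimality of the rate

**Theorem 5.1.** Let $T\ge1$, let $b\ge1$ be an integer, and let $0<B\le b$. There are a filtered process with $\mathcal I\le B$ and a finite family of rewards such that every random $b$-bit summary loses at least $\frac1{20}\sqrt{B/b}$ on some member.

For $T=1$ a stopping time carries at most one bit, so the rate in Theorem 3.2(i) is optimal. For each fixed $T$, so is the order $\mathcal I/\varepsilon^2$ in part (ii).

### 5.2 General control

**Theorem 5.2.** Let $k\ge1$ and $T=k+1$. There are a filtered process with $|E|\le16k$ and $\mathcal I\le\log(16k)$, and $2^k$ decision problems with at most $(16k)^2$ actions per date, for which every $\frac18$-sufficient random summary needs at least $0.18\cdot2^k-\log_2(16k)$ bits.

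### 5.3 Feature vectors of an unknown model

A summary is used by an agent who knows the model. A feature vector, such as a finite list of rounded values of a high rank path characteristic function, must describe the model itself. This is much harder.

A *$b$-bit sketch of accuracy $\varepsilon$* is a map from models to $\{0,1\}^b$ together with a decoder, both of which may use a common random seed. For each model $\mathbb X$ and reward $g$, the decoder receives the bits and $g$. It must return $v_g(\mathbb X)$ within $\varepsilon$ with probability at least $2/3$.

**Theorem 5.3.** Let $k,n\ge1$ and $T=k(n+1)$. Every sketch of accuracy $4^{-k}/3$ for naturally filtered $\{0,1\}$-valued processes needs at least $0.08\,n^k$ bits.

Hence no bound polynomial in $T$ and $1/\varepsilon$ is possible. For European claims, by comparison, $O(\varepsilon^{-2})$ sample paths form a sketch with $O(T\varepsilon^{-2})$ bits.

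## 6 Conclusion and Future Work

**Conclusion:** For a totally bounded family of bounded rewards, a filtration with finite directed information can be replaced, up to a small expected loss, by a few randomly chosen exercise times. Their number depends only on the directed information and the accuracy.

**Limitations and future work:** These are existence results. The summaries depend on the model and may be expensive to compute, and we do not show how to learn them from sample paths. Proposition 4.2 likewise assumes access to the target's values on the sampled rewards. We do not know whether the factor $\min\{\log(T+1),(1+\mathcal I)/\varepsilon\}$ in Theorem 3.2(ii) can be removed. It is also open whether concave utility maximisation admits summaries of polynomial size.

## Appendix A Proofs

### A.1 Proof of Theorem 3.1

For a nonempty set $\Theta\subset[0,1]^n\times\mathbb R$, put
$$
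S(\Theta)=\mathbb E_\sigma\sup_{(w,h)\in\Theta}e^{\lambda\langle\sigma,w\rangle-h}.
$$
The sign vector always has the length required by the inner product. Part (a) of the next lemma is a case of the contraction principle [11, (4.20)].

**Lemma A.1.** The quantity $S(\Theta)$ does not increase if, in every element of $\Theta$, we

(a) replace $w_1$ by $w_1\wedge c$, for a fixed $c\in[0,1]$; or

(b) replace the two coordinates $w_1,w_2$ by the single coordinate $w_1\wedge w_2$.

*Proof.* Condition on the other signs. Absorb their contribution and $e^{-h}$ into a positive weight attached to each element. Take any two elements $w,w'$, with weights $p,p'$. They are the candidates for the new supremum when the remaining sign is $+1$ and $-1$ respectively.

(a) It suffices to show
$$
pe^{\lambda(w_1\wedge c)}+p'e^{-\lambda(w_1'\wedge c)}
\le\max(pe^{\lambda w_1},p'e^{\lambda w_1'})+\max(pe^{-\lambda w_1},p'e^{-\lambda w_1'}).
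$$
This is immediate if $w_1'\le c$. Otherwise let $s=w_1\wedge c$. The left side is at most $2\max(p,p')\cosh\lambda s$. Since $0\le s\le w_1\wedge w_1'$, this is at most $\max(2p\cosh\lambda w_1,\,2p'\cosh\lambda w_1')$, which is bounded by the right side.

(b) By symmetry, assume $w_1'\le w_2'$. Then
$$
pe^{\lambda(w_1\wedge w_2)}+p'e^{-\lambda w_1'}\le pe^{\lambda w_1}\cosh\lambda w_2+p'e^{-\lambda w_1'}\cosh\lambda w_2' .
$$
The right side is twice the expectation over $(\sigma_1,\sigma_2)$ obtained by choosing $w$ when $\sigma_1=1$ and $w'$ otherwise. It is therefore at most twice the original expected supremum. ∎

*Proof of Theorem 3.1.*

*Step 1: the recursion.* For any filtered process, whose coordinate process we call $X$, dynamic programming in terms of costs has the form
$$
V_{T+1}=c(X),\qquad C_t=\mathbb E[V_{t+1}\mid\mathcal F_t],\qquad V_t=\Psi_t(X_{0:t},C_t).
$$
The vector $C_{-1}=\mathbb EV_0$ has the $m$ entries $1-v$. The maps $c$ and $\Psi_t$ do not depend on the process.

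- For stopping, $c=(1,\dots,1)\in\mathbb R^m$ and $\Psi_t(x,w)_i=w_i\wedge(1-g^i_t(x))$.
- For decision problems $u^1,\dots,u^m$, the entries of $c$ are $1-u^i(a,x)$. The entries of $V_t$ are indexed by $i$ and a prefix $a_{0:t-1}$, and $\Psi_t$ minimises over the next action.

In both cases $\Psi_t(x,\cdot)$ is a composition of the operations in Lemma A.1. Let $n$ be the length of $c$, so that $n=m$ or $n\le mA$.

*Step 2: potentials that do not depend on the process.* Put $\Phi_T(x,\sigma)=\lambda\langle\sigma,c(x)\rangle$. For $t=T,\dots,0$ and $x=x_{0:t}$, define
$$
\begin{aligned}
h_t(x,w)&=\max_{\sigma'}\{\lambda\langle\sigma',w\rangle-\Phi_t(x,\sigma')\},\\
\Gamma_t(x,\sigma)&=\sup_{w}\{\lambda\langle\sigma,\Psi_t(x,w)\rangle-h_t(x,w)\},\\
\Phi_{t-1}(x_{0:t-1},\sigma)&=\log\int e^{\Gamma_t(x_{0:t},\sigma)}\,q_t(x_{0:t-1},dx_t).
\end{aligned}
$$
Here $w$ ranges over the appropriate unit cube. By continuity it may be restricted to rational points, so all these functions are bounded and Borel.

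Apply Lemma A.1 to $\Theta=\{(w,h_t(x,w))\}_w$, and then use the definition of $h_t$. This gives
$$
\mathbb E_\sigma e^{\Gamma_t(x,\sigma)}\le\mathbb E_\sigma\sup_we^{\lambda\langle\sigma,w\rangle-h_t(x,w)}\le\mathbb E_\sigma e^{\Phi_t(x,\sigma)} .
$$
Since $\mathbb E_\sigma e^{\Phi_T}\le(\cosh\lambda)^n$, Fubini's theorem and backward induction yield
$$
\mathbb E_\sigma e^{\Phi_{-1}(\sigma)}\le(\cosh\lambda)^n. \tag{4}
$$

*Step 3: the potentials dominate every process.* Take a filtered process with $\mathcal H<\infty$, and let $H_t=\mathbb E[\sum_{s>t}K_s\mid\mathcal F_t]$. We claim that for $t=T,\dots,-1$, almost surely and for every $\sigma$,
$$
\lambda\langle\sigma,C_t\rangle-H_t\le\Phi_t(X_{0:t},\sigma). \tag{5}
$$
At $t=T$ there is equality. If (5) holds at some $t\ge0$, then $h_t(X_{0:t},C_t)\le H_t$. Choosing $w=C_t$ in the definition of $\Gamma_t$ gives
$$
\lambda\langle\sigma,V_t\rangle-H_t\le\Gamma_t(X_{0:t},\sigma).
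$$
Condition on $\mathcal F_{t-1}$ and apply (1). Since $H_{t-1}=K_t+\mathbb E[H_t\mid\mathcal F_{t-1}]$, we obtain (5) at $t-1$.

At $t=-1$, the left side of (5) is the expression in braces in (2). Thus (4) proves (2). By Jensen's inequality and $\cosh\lambda\le e^{\lambda^2/2}$, the left side of (3) is at most $(B+n\lambda^2/2)/(\lambda m)$. The infimum over $\lambda$ is $\sqrt{2nB}/m$. ∎

### A.2 Proof of Proposition 4.2

(i) The functions $g\mapsto v_g(\mathbb Y)$ are bounded and 1-Lipschitz on a separable space. Any family of them has a countable subfamily that is sequentially dense for pointwise convergence. Hence the suprema are measurable.

Symmetrisation and contraction [19, Lemmas 26.2 and 26.9] give
$$
\mathbb E\Delta\le\frac2m\,\mathbb E\sup_{\mathbb Y}\sum_i\sigma_i|v_{g^i}(\mathbb X)-v_{g^i}(\mathbb Y)|
\le\frac2m\,\mathbb E\sup_{\mathbb Y}\sum_i\sigma_i(1-v_{g^i}(\mathbb Y)).
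$$
By (3), this is at most $\sqrt{8B/m}$. Changing one $g^i$ changes $\Delta$ by at most $1/m$, so McDiarmid's inequality gives the second bound. For a finitely supported law on decision problems, the same argument gives $\mathbb E\Delta\le\sqrt{8AB/m}$.

(ii) Round each coordinate of $Y$ to the centre of one of $n$ equal intervals, keeping the filtration. Each value changes by at most $1/(2n)$. Relative to the uniform law on the grid, the rounded process has $\mathcal H\le d(T+1)\log n$. Now apply (i).

Suppose that $\nu$ has full support. By equicontinuity and dominated convergence, $D(\mathbb X,\mathbb Y^j)\to0$ if and only if the values converge for every Lipschitz reward. By affine rescaling and density, this is equivalent to convergence for all bounded continuous non-anticipative payoffs. For natural filtrations, the latter is extended weak convergence by [3, Theorem 1.2]. ∎

### A.3 Proofs of Theorems 3.2 and 3.4 and Corollary 3.3

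We first prove Theorem 3.2(i) in a form that allows approximately optimal times.

**Lemma A.2.** If the $\mathbb F$-stopping times $\tau_g$ satisfy only $\mathbb E\,g_{\tau_g}\ge v_g(\mathbb F)-\eta$, then Theorem 3.2(i) holds with error $\eta+\sqrt{8\mathcal I/m}$.

*Proof.* Let $\ell(g,R)=v_g(\mathbb F)-v_g(\mathbb G^R)\ge0$. For probabilities $\nu,\nu'$ on $\mathscr R$, put
$$
f(\nu,\nu')=\mathbb E_{R\sim\nu^{\otimes m}}\int\ell(g,R)\,\nu'(dg).
$$
Each $\tau_{g^i}$ is a $\mathbb G^R$-stopping time, so $\ell(g^i,R)\le\eta$. For every $R$, the process $X$ with filtration $\mathbb G^R$ satisfies $\mathcal H(\,\cdot\,|P_X)\le\mathcal I$. Proposition 4.2(i) therefore gives
$$
f(\nu,\nu)\le\eta+\sqrt{8\mathcal I/m}\qquad\text{for every }\nu.
$$
Ky Fan's inequality [7] states that $\min_\nu\max_{\nu'}f(\nu,\nu')\le\max_\nu f(\nu,\nu)$ whenever both arguments range over the same compact convex set and $f$ is continuous and concave in its second argument. Here $f$ is polynomial in $\nu$ and linear in $\nu'$. Take a minimising $\nu$ and let $\nu'$ run over point masses. ∎

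Theorem 3.2(i) is the case $\eta=0$. The same proof gives Theorem 3.4: generate $\mathbb G^R$ by $X$ and the actions of the $m$ sampled optimal strategies, and use the bound $\sqrt{8A\mathcal I/m}$ from A.2.

To remove the horizon from the number of bits, we delay each exercise time to one of a bounded number of times determined by $X$.

**Lemma A.3 (Rounding).** Let $g$ be a reward and $n\ge1$ an integer. There are $\mathbb F^X$-stopping times $\rho_1,\dots,\rho_L$, with $\log L\le Cn(1+\mathcal I)$, and an $\mathbb F$-stopping time $\tau$ such that $\tau\in\{\rho_1,\dots,\rho_L\}$ pointwise and $\mathbb E\,g_\tau\ge v_g(\mathbb F)-3/n$.

*Proof.* *Step 1: marks.* Put $\delta=e^{-n(1+\mathcal I)}$ and $Z_t=\lfloor ng_t(X_{0:t})\rfloor$. For $z\in\{0,\dots,n\}$, let $\gamma^z$ be the last time at which $Z_t=z$, with $\gamma^z=-1$ if there is none. Define
$$
p_t^z=\mathbb P(\gamma^z=t\mid\mathcal F_t^X),\qquad\Lambda_t^z=\sum_{0\le s\le t}p_s^z,
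$$
using versions with $p_t^z=0$ outside $\{Z_t=z\}$. Then $\mathbb E\Lambda_T^z\le1$.

For $j\ge1$, call the first time at which $\Lambda_t^z\ge j\delta$, if it exists, the $j$th *$z$-mark*. At such a time $Z_t=z$. Let $D_t$ be the event that there is no $Z_t$-mark in $[t,T]$. We claim that
$$
\mathbb P(D_t\mid\mathcal F_t^X)\le\delta. \tag{6}
$$
Work on $\{Z_t=z\}$, where $\gamma^z\ge t$. Let $N_s\in\mathcal F_s^X$ be the event that there is no $z$-mark in $[t,s]$. These events decrease in $s$, and on $N_s$ we have $\Lambda_s^z-\Lambda_{t-1}^z<\delta$. Hence
$$
\mathbb P(D_t\mid\mathcal F_t^X)\le\sum_{s\ge t}\mathbb P(\gamma^z=s,\,N_s\mid\mathcal F_t^X)
=\mathbb E\Big[\sum_{s\ge t}p_s^z\mathbf 1_{N_s}\,\Big|\,\mathcal F_t^X\Big]\le\delta .
$$

*Step 2: passing to the larger filtration.* Let $\tau^*$ be an optimal $\mathbb F$-stopping time. For $t\ge s$, put
$$
M_t^s=\mathbb E[1+\delta^{-1}\mathbf 1_{D_s}\mid\mathcal F_t^X].
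$$
By (6), $M_s^s\le2$. Inequality (1) with $Q=P_X$ gives
$$
\mathbb E[\log M_{t+1}^s\mid\mathcal F_t]\le\log M_t^s+K_{t+1}.
$$
Multiply by $\mathbf 1_{\{\tau^*=s\}}$, take expectations, and sum over $s\le t<T$. This yields
$$
\mathbb P(D_{\tau^*})\log(1/\delta)\le\mathbb E\log M_T^{\tau^*}\le\log2+\mathcal I .
$$
Thus $\mathbb P(D_{\tau^*})\le1/n$.

*Step 3: truncation.* Keep only the marks with $j\le n(n+1)/\delta$. By Markov's inequality and a union bound over $z$, the probability that any existing mark is discarded is at most $1/n$.

Let the $\rho_l$ be the constant $T$ and the retained marks, each set to $T$ when it does not exist. Then $L\le1+n(n+1)^2/\delta$. Let $\tau$ be the first retained $Z_{\tau^*}$-mark in $[\tau^*,T]$, or $T$ if there is none. This is an $\mathbb F$-stopping time. With probability at least $1-2/n$ we have $Z_\tau=Z_{\tau^*}$, and then $g_\tau\ge g_{\tau^*}-1/n$. ∎

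*Proof of Theorem 3.2(ii).* Replace the family by a finite $\varepsilon/8$-net, which adds at most $\varepsilon/4$ to the loss. Take $m=\max(1,\lceil32\mathcal I/\varepsilon^2\rceil)$, so that $\sqrt{8\mathcal I/m}\le\varepsilon/2$. Part (i) gives an $\varepsilon$-sufficient summary with $m\log_2(T+1)$ bits.

Alternatively, use the times of Lemma A.3 with $n=\lceil12/\varepsilon\rceil$, and apply Lemma A.2 with $\eta=\varepsilon/4$. Each sampled time is determined by $X$ and an index in $\{1,\dots,L\}$. This summary has at most $Cm(1+\mathcal I)/\varepsilon$ bits. Choose the smaller of the two. ∎

*Proof of Corollary 3.3.* Round stopping times up to the grid $t_j=j2^{-n}$. By right-continuity and dominated convergence, for large $n$ the restriction to this grid costs at most $\varepsilon/2$ on each of the finitely many rewards.

Put $\xi_0=0$, and let $\xi_j$ be the increment path of $X$ on $[t_{j-1},t_j]$. The process $\xi$ is adapted to $(\mathcal F_{t_j})$, and the grid rewards are rewards for $\xi$.

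Föllmer's inequality (see [12]) bounds the relative entropy of a Brownian motion with adapted drift $\alpha$, with respect to Wiener measure $\mathsf W$, by $\frac12\mathbb E\int|\alpha_s|^2ds$. Apply it conditionally on each cell of a finite $\mathcal F_{t_{j-1}}$-measurable partition, and then refine the partition. Martingale convergence, lower semicontinuity of relative entropy and Fatou's lemma give
$$
\mathbb E\,\mathrm{KL}\big(\mathbb P(\xi_j\in\cdot\mid\mathcal F_{t_{j-1}})\,\big\|\,\mathsf W\big)\le\frac12\mathbb E\int_{t_{j-1}}^{t_j}|\alpha_s|^2ds .
$$
So $\xi$ has directed information at most $B$. Apply Theorem 3.2(ii) with accuracy $\varepsilon/2$. For $t_j\le t<t_{j+1}$, extend the resulting summary by $\mathcal G_j\vee\mathcal F_t^X$. ∎

### A.4 Proof of Theorem 4.1

(i) We first reduce the number of seeds, as in Newman's argument [16]. We then use small atoms of the filtration to select one.

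*Step 1: a finite problem.* Put $\eta=\varepsilon/4$. Let $\mathscr R$ be the set of rewards with values in $\eta\mathbb Z\cap[0,1]$ on the at most $N(T+1)$ possible path prefixes, so that $|\mathscr R|\le(1+1/\eta)^{N(T+1)}$. By rounding rewards down, it suffices to achieve loss $3\eta$ on $\mathscr R$.

Fix optimal times $\tau_g$ for $g\in\mathscr R$. Replace $\mathbb F$ by the filtration generated by $X$ and all these times. This filtration is finite and gives the same values on $\mathscr R$.

*Step 2: revealing the large atoms.* Let $k=\lceil\eta^{-2}\log(2|\mathscr R|)\rceil$. Let $\zeta$ be the first time at which the current atom of $\mathcal F_t$ has probability less than $1/k$, with $\zeta=\infty$ if there is none.

Let $X_t'$ consist of $X_t$ together with the current atom if $t<\zeta$, and together with a fixed symbol otherwise. The path of the second component is determined by the last revealed atom and its date. Thus $X'$ has at most $N'=N(k(T+1)+1)$ paths.

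Put $A_g=\{\zeta\le\tau_g\}$. Both $\{\tau_g=t<\zeta\}$ and $A_g\cap\{\zeta\le t\}$ belong to $\mathcal F_t^{X'}$. For the latter, note that $\{\tau_g\ge s\}\in\mathcal F_{s-1}$, and that the atom of $\mathcal F_{s-1}$ is known on $\{\zeta=s\}$. Hence
$$
g_t'=g_t\,\mathbf 1_{A_g\cap\{\zeta\le t\}}
$$
is a reward for $X'$, and $v_{g'}(\mathbb F)\ge\mathbb E[g_{\tau_g}\mathbf 1_{A_g}]$.

*Step 3: few seeds.* Apply Theorem 3.2(i) to $X'$ and the rewards $g'$, with $m=\lceil8\eta^{-2}\log N'\rceil$. We have $|\mathscr R|e^{-2k\eta^2}<1$. Hoeffding's inequality and a union bound therefore give seeds $r_1,\dots,r_k$ such that
$$
\frac1k\sum_{j=1}^kv_{g'}(\mathbb G^{r_j})\ge v_{g'}(\mathbb F)-2\eta\qquad\text{for all }g\in\mathscr R. \tag{7}
$$
Let $\theta_{g,j}$ be an optimal $\mathbb G^{r_j}$-stopping time for $g'$.

*Step 4: selecting the seed.* Partition $\{\zeta\le T\}$ into the atoms $U$ of $\mathcal F_t$ contained in $\{\zeta=t\}$, for $0\le t\le T$. Then $\sum_U\mathbb P(U)^2\le1/k$. Assign independent uniform indices $j(U)\in\{1,\dots,k\}$, and consider
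$$
\sum_U\mathbb E\big[g'_{\theta_{g,j(U)}}\mathbf 1_U\big].
$$
Its mean is the left side of (7). Its terms are independent and lie in $[0,\mathbb P(U)]$. By Hoeffding's inequality again, some assignment makes it at least $v_{g'}(\mathbb F)-3\eta$ for all $g\in\mathscr R$. Fix this assignment, and put $J=j(U)$ on $U$.

Let $\mathcal G_t$ record $X'_{0:t}$. On $\{\zeta\le t\}$, let it also record $J$ and the history up to time $t$ of the $m$ stopping times of seed $r_J$. Then $\mathbb F^X\subset\mathbb G\subset\mathbb F$, and $\mathcal G_T$ has at most $N'k(T+1)^m$ atoms. Since $\log N'\le C\log(N(T+1)/\varepsilon)$, this gives the stated bound.

The time equal to $\tau_g$ outside $A_g$ and to $\theta_{g,J}\vee\zeta$ on $A_g$ is a $\mathbb G$-stopping time. Its expected reward is at least
$$
\mathbb E[g_{\tau_g}\mathbf 1_{A_g^c}]+v_{g'}(\mathbb F)-3\eta\ge v_g(\mathbb F)-3\eta .
$$

(ii) Round each coordinate to the centre of one of $n=\lceil2/\varepsilon\rceil$ equal intervals. This changes each Lipschitz reward by at most $\varepsilon/4$ along every path. Apply (i) to the rounded process, with the original filtration, $N=n^{d(T+1)}$ and accuracy $\varepsilon/2$. ∎

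### A.5 Proofs of the lower bounds

*Proof of Theorem 5.1.* By appending constant states and zero rewards, we may assume $T=1$. Put $k=6b$ and $\delta=\sqrt{B/k}<1$. Let $a$ be uniform on $\{-1,1\}^k$, let $X_0$ be constant, and let $\mathcal F_t=\sigma(a,X_{0:t})$. Given $a$, let the coordinates of $X_1$ be independent signs with means $\delta a_j$. Bounding relative entropy by $\chi^2$ in each coordinate gives $\mathcal I\le k\delta^2=B$.

Consider the rewards $g_0^j=\frac12$ and $g_1^j=\frac12(1+X_1^j)$. For any summary,
$$
v_{g^j}(\mathbb G)=\frac12+\frac\delta4\,\mathbb E|\mu_j|,\qquad\mu_j=\mathbb E[a_j\mid\mathcal G_0],
$$
while $v_{g^j}(\mathbb F)=\frac12+\frac\delta4$.

Every atom of $\mathcal G_0$ meets every event $\{X_1=x\}$. For a $b$-bit summary, $\mathcal G_0$ therefore has at most $2^b$ atoms. Pinsker's inequality and the independence of the $a_j$ give
$$
\frac12\sum_j\mathbb E\mu_j^2\le\sum_jI(a_j;\mathcal G_0)\le I(a;\mathcal G_0)\le b\log2 .
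$$
Hence $\frac1k\sum_j\mathbb E|\mu_j|\le\sqrt{(\log2)/3}<\frac12$. The loss averaged over $j$ is at least $\delta/8\ge\frac1{20}\sqrt{B/b}$. This remains true after averaging over a seed. ∎

The remaining proofs use the standard augmented indexing argument (see [15]). Let $a$ be uniform on $\{0,1\}^L$. Suppose each coordinate can be guessed with error probability at most $p\le\frac12$ from an independent seed, a common message with at most $2^b$ values, and the coordinates preceding it in a fixed order. The chain rule and Fano's inequality give
$$
b\ge(1-h_2(p))L, \tag{8}
$$
where $h_2$ is the binary entropy in bits.

*Proof of Theorem 5.2.* We adapt the polynomial verification protocols of [13, 17]. Let $E$ be a finite field of size $q\in[8k,16k]$. Let $(a_z)_{z\in\{0,1\}^k}$ be independent fair bits, and let $P:E^k\to E$ be the multilinear polynomial with $P(z)=a_z$.

Put $X_0=0$. Let $X_1,\dots,X_k$ be uniform on $E$, independent of each other and of $a$, and let $X_{k+1}=P(X_{1:k})$. With $\mathcal F_t=\sigma(a,X_{0:t})$, only the last step contributes to $\mathcal I$, so $\mathcal I\le\log q$.

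In problem $z$, the agent chooses an affine map $f_l:E\to E$ at time $l-1$, for $l=1,\dots,k$. The utility is 1 if
$$
f_{l+1}(z_{l+1})=f_l(X_l)\quad(l<k)\qquad\text{and}\qquad f_k(X_k)=X_{k+1},
$$
and is 0 otherwise. The choices $P_l(x)=P(X_{1:l-1},x,z_{l+1:k})$ show that the value under $\mathbb F$ is 1.

Suppose that a strategy earns 1 although $f_1(z_1)\ne a_z$. Then $f_1\ne P_1$. At the last $l$ with $f_l\ne P_l$, we must have $f_l(X_l)=P_l(X_l)$. Distinct affine maps agree in at most one point, and $X_l$ is independent of $\mathcal F_{l-1}$. So this event has probability at most $k/q\le\frac18$.

For a $\frac18$-sufficient summary, each $a_z$ can therefore be guessed from the seed and $\mathcal G_0$ with probability at least $\frac34$. Every atom of $\mathcal G_0$ meets $\{X_{1:k}=0\}$, on which $(X,J)$ takes at most $q2^b$ values. Thus $\mathcal G_0$ has at most $q2^b$ atoms. By (8),
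$$
b+\log_2q\ge(1-h_2(1/4))2^k\ge0.18\cdot2^k. \qquad ∎
$$

*Proof of Theorem 5.3.* All arithmetic on bits is modulo 2.

*Step 1: the models.* For each array of bits $(a_j)_{j\in\{1,\dots,n\}^k}$, define a process as follows. It first reveals $k$ blocks of independent fair bits, block $l$ being $r^l,x_1^l,\dots,x_n^l$ in this order. It ends with
$$
X_T=\sum_ja_j\,x_{j_1}^1\cdots x_{j_k}^k .
$$
Write $j\succ i$ if $j_l>i_l$ at the last coordinate where they differ. For each $i$, we construct a reward that depends only on $i$ and $(a_j)_{j\succ i}$, and whose value reveals $a_i$.

*Step 2: isolating a coefficient.* For $0\le l\le k$, put
$$
c_l=\sum_{\substack{j\preceq i\\ j_s=i_s\text{ for all }s>l}}a_j\prod_{s\le l}x_{j_s}^s .
$$
Then $c_0=a_i$ and $c_l=c_{l-1}x_{i_l}^l+e_l$, where $e_l$ involves only $x$-bits revealed before $x_{i_l}^l$. Define $d_0=0$, $d_l=d_{l-1}x_{i_l}^l+r^l$ and $u_l=c_l+d_l$. Then
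$$
u_0=a_i,\qquad u_l=u_{l-1}x_{i_l}^l+e_l+r^l .
$$
The bit $c_k$ is $X_T$ minus the terms with $j\succ i$. Hence $u_k$ is a function of the path, $i$ and $(a_j)_{j\succ i}$.

*Step 3: the reward.* Define real numbers $\beta_l=4^{l-k}$, $\alpha_k=0$ and $\alpha_{l-1}=\alpha_l+\beta_l/2$. All $\alpha_l$ lie in $[0,\frac23]$. The reward pays $\alpha_{l-1}$ at the date just before $x_{i_l}^l$ is revealed, pays $\mathbf 1_{\{u_k=0\}}$ at time $T$, and pays zero otherwise.

We claim that its Snell envelope at the end of block $l$ is $\alpha_l+\beta_l\mathbf 1_{\{u_l=0\}}$, where $l=0$ refers to the initial value. This is clear for $l=k$. Assume it for $l$, and consider the exercise date in block $l$.

- If $u_{l-1}=1$, then $u_l$ is still a fair bit. Stopping and continuing are both worth $\alpha_{l-1}$.
- If $u_{l-1}=0$, then $u_l=e_l+r^l$ is already known. The envelope equals $\alpha_{l-1}+\frac12\beta_l\mathbf 1_{\{e_l+r^l=0\}}$.

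Given the earlier blocks, $e_l+r^l$ is a fair bit. Averaging proves the claim for $l-1$. The value is therefore $\alpha_0+4^{-k}\mathbf 1_{\{a_i=0\}}$.

A sketch of accuracy $4^{-k}/3$, together with $(a_j)_{j\succ i}$, thus determines $a_i$ with probability at least $\frac23$. Take $a$ uniform and apply (8) in decreasing order. This gives $b\ge(1-h_2(1/3))n^k\ge0.08\,n^k$. ∎
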